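# Constant-Query Testing under Unknown Feature Permutations: A Characterisation by NEXP/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning tasks are often related by an unknown permutation of their features. Testing whether a function belongs to a concept class, up to such a permutation, can be far cheaper than learning it. A long-standing problem asks which classes can be tested with a constant number of queries. We solve this problem for all classes learnable from polynomially many examples, up to small error and padding into polynomially many four-valued features. In this setting a class is testable if and only if it is approximated by a class whose evaluation problem lies in NEXP/poly. Necessity holds for every alphabet, including the Boolean one, and needs no padding. For sufficiency we change each concept on an exponentially small fraction of inputs, and obtain a non-adaptive tester with one-sided error and $O(1/\epsilon)$ queries. It follows that all isomorphism-testable functions of four-valued features are approximated by polynomial-size circuits if and only if $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

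## 1 Introduction

A standard model of task relatedness lets a group of transformations act on the inputs, and calls two tasks related when they lie in one orbit (Ben-David and Borbely, 2008). A basic example is the group that permutes the features. Before transferring a hypothesis, or committing to a concept class, a learner may want to check that it fits the new task under some permutation. Learning the permutation and the concept is one way to do this (Goldreich et al., 1998), but its cost grows with the dimension.

For which classes can the check be made with a constant number of queries? For a single orbit this is the function isomorphism problem, introduced by Fischer et al. (2004). Blais et al. (2015) posed the characterisation question both for single orbits and for all classes closed under relabelling of the variables. They conjectured that, for a Boolean orbit, the criterion is symmetry in all but constantly many variables.

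We give a characterisation in which symmetry plays no part. A class is testable exactly when a nondeterministic exponential-time machine with polynomial advice can list its members approximately. Thus a tester that reads a constant number of bits, and does not know which feature is which, has the full power of a multi-prover proof system with advice. It also has no more power than that.

The characterisation is subject to three conditions. First, the class must be learnable from polynomially many uniform examples, with no limit on running time. Every single orbit qualifies, as does every class with polynomial-length descriptions. Second, concepts may be changed on a small fraction of inputs. Third, concepts may be padded: each Boolean feature receives an irrelevant second bit, and polynomially many irrelevant features are added. Our sufficiency proof needs the second bit. For two-valued features we prove only necessity, and we make no claim about the Boolean conjecture itself.

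Section 2 reviews earlier work, and Section 3 gives definitions and the results we quote. Section 4 proves necessity. Section 5 constructs a proof system for NEXP in which one question is a noisy copy of the other, and Section 6 uses it to prove sufficiency. Section 7 derives the characterisation and two consequences. Section 8 discusses what remains open.

## 2 Previous Research

Constant-query testability has been characterised for dense graph properties (Alon et al., 2009) and for affine-invariant properties (Yoshida, 2014). It has also been characterised for testers that receive only random examples (Blais and Yoshida, 2019). In each case the criterion is a form of regularity or symmetry.

For query testers and feature permutations, the known results do not meet. Isomorphism to a fixed junta or symmetric function is testable (Fischer et al., 2004), and so is isomorphism to a partially symmetric function (Blais et al., 2015; Chakraborty et al., 2012). Many classes with representations of size $s$ are testable with $\mathrm{poly}(s/\epsilon)$ queries (Diakonikolas et al., 2007). Lower bounds are known for juntas that depend strongly on their variables (Blais and O'Donnell, 2010), for parities (Blais et al., 2012) and for random functions (Alon et al., 2013).

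Storing a probabilistically checkable proof inside a tested object is an established technique (Ben-Sasson et al., 2006; Fischer and Fortnow, 2006; Dinur et al., 2019). In those constructions the tester knows where each proof bit is. Goldreich and Wigderson (2021) transfer testing results from ordered to unordered objects using robustly asymmetric graphs. For dense graphs, however, certificates that are relabelled together with the graph add no power to constant-query testers (Lovász and Vesztergombi, 2013).

Section 5 builds on the proof systems for NEXP of Babai et al. (1991). Routing a proof through a fixed network goes back to Polishchuk and Spielman (1994), and Dinur and Meir (2011) followed routing by a form of parallel repetition. We use that plan to reach a question distribution that can be sampled without knowing the order of the coordinates. Some correlation between the questions matters, since independent questions give only the class AM (Aaronson et al., 2014).

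## 3 Preliminaries and Definitions

Let $\Sigma$ be a fixed finite alphabet. For $f,g:\Sigma^n\to\{0,1\}$, let $\mathrm{dist}(f,g)$ be their probability of disagreement on a uniform input. For nonempty classes, $d_H(\mathcal C,\mathcal D)\le\epsilon$ means that every member of either class is within $\epsilon$ of a member of the other. An $\epsilon$-cover of $\mathcal C$ is a set containing a function within $\epsilon$ of each member of $\mathcal C$.

A permutation $\pi$ of $[n]$ acts on $\Sigma^n$ by permuting coordinates. We write $[\mathcal C]=\{f\circ\pi: f\in\mathcal C,\ \pi\in S_n\}$, and call $\mathcal C$ *invariant* if $[\mathcal C]=\mathcal C$. For a bit string $x$, we write $|x|$ for its Hamming weight and $x_{[K]}$ for its first $K$ bits. Bit strings are added modulo two and compared coordinatewise.

**Definition 1.** An *$\epsilon$-tester* for $\mathcal C$ is a randomised, possibly adaptive, algorithm that queries a function $g$. It accepts with probability at least $2/3$ if $g\in\mathcal C$, and with probability at most $1/3$ if $\mathrm{dist}(g,\mathcal C)\ge\epsilon$. It is *one-sided* if it always accepts members of $\mathcal C$. Only queries are counted, and the tester may depend arbitrarily on $\mathcal C$.

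**Definition 2.** A sequence of nonempty lists $\mathcal D_k$ of truth tables is *printable* if some nondeterministic machine, given $\mathrm{poly}(k)$ bits of advice and running in time $2^{\mathrm{poly}(k)}$, has an accepting path and prints $\mathcal D_k$ on every accepting path.

By repeating entries we may write $\mathcal D_k=(d_\theta)$, where $\theta$ ranges over all bit strings of some polynomial length. The sequence is printable exactly when its evaluation problem $\{(1^k,\theta,u):d_\theta(u)=1\}$ lies in NEXP/poly. One direction is immediate. The other is the folklore census argument: the advice gives the number of positive instances, and the machine guesses that many distinct instances with their witnesses.

We use the following published results.

**(F1)** There is a constant $\delta>0$ such that, for every $m$, some systematic linear code $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{O(m)}$ has relative distance at least $\delta$ and an encoding circuit of size $O(m)$ (Spielman, 1996).

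**(F2)** Fix $\rho>0$. Every circuit of size $s$ has a non-adaptive verifier that makes $O_\rho(1)$ queries to an input and to a proof of length $s\cdot\mathrm{polylog}(s)$. A satisfying input has a proof that is always accepted. An input that is $\rho$-far from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof (Ben-Sasson and Sudan, 2008; Dinur, 2007).

**(F3)** If $U:\mathbb F_2^n\to\mathbb F_2^n$ satisfies $\Pr[U(x)+U(x')\ne U(x+x')]=\eta<1/6$, then $U$ agrees with a linear map on at least a $1-2\eta$ fraction of inputs (Blum et al., 1993).

**(F4)** Every language in NEXP has a polynomial-time non-adaptive verifier that reads $O(1)$ bits of an exponentially long proof, with perfect completeness and soundness error $1/2$ (Babai et al., 1991; see Arora and Barak, 2009, Chapter 11, for the constant-query form).

**(F5)** Let $P>2m+2$ be prime and $\Pi:\mathbb F_P^m\to\mathbb F_P$. Suppose that
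$$\sum_{i=0}^{m+1}(-1)^i\binom{m+1}{i}\Pi(a+ih)=0\tag{1}$$
fails for a fraction $\eta\le 1/(2(m+2)^2)$ of pairs $(a,h)$. Then $\Pi$ is $2\eta$-close to a polynomial of total degree at most $m$. Such polynomials always satisfy (1) (Rubinfeld and Sudan, 1996).

**(F6)** Every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ layers with directions $1,\dots,\ell,\dots,1$. Each layer exchanges the endpoints of some hypercube edges in its direction (Beneš, 1965).

**(F7)** If a two-prover one-round game has value at most $1-\gamma$ and answers of $s$ bits, its $R$-fold parallel repetition has value at most $\exp(-\Omega(\gamma^3R/s))$ (Raz, 1998; Holenstein, 2009).

We combine (F1) and (F2) as follows. Let $\psi$ be a predicate on at most six strings, with circuit size $s$, counting inputs. A *check of $\psi$* queries one word for each string, and a proof of length $s\cdot\mathrm{polylog}(s)$, an absolute constant number of times. It has two properties:

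- The encodings of a solution are always accepted, given a suitable proof.
- The check rejects with probability at least $1/2$ unless there is a solution such that each word is $\delta/10$-close to the encoding of the corresponding string.

To obtain it, repeat each word until it fills at least a twelfth of the concatenation. Then apply (F2), with $\rho=\delta/120$, to the circuit that verifies the repetitions, the encodings and $\psi$.

## 4 Short Descriptions of Testable Classes

An invariant tester can be described with polynomially many bits, so a nondeterministic machine can guess a function that passes it. This is not yet enough. Different guesses may err on different inputs, while every accepting path must print the same output. We remove this ambiguity by selecting a canonical prior over the accepted functions, and we describe each concept by a short training sample for that prior.

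**Definition 3.** The *type* of a tuple of $q$ points in $\Sigma^n$ records how often each column in $\Sigma^q$ occurs. For a type $\tau$ and $a\in\{0,1\}^q$, let $P_g(\tau,a)$ be the fraction of tuples of type $\tau$ on which $g$ takes the values $a$.

**Theorem 1.** *Fix $\Sigma$, $q$ and $\epsilon>0$. For $n$ in any set of dimensions, let $\mathcal P_n$ be a nonempty invariant class on $\Sigma^n$. Suppose it has a $q$-query $\epsilon$-tester and an $\epsilon$-cover of size $\Lambda\le2^{\mathrm{poly}(n)}$. Then there are printable lists $\mathcal D_n$ with $d_H(\mathcal D_n,\mathcal P_n)\le28\epsilon$.*

*Proof.* We may assume $\epsilon\le1/28$. Put $X=\Sigma^n$ and $N=|X|$.

*Step 1: describing the tester.* Let $p(g)$ be the probability that the tester accepts $g\circ\pi$ for a uniform $\pi$. With its coins fixed, the tester is a decision tree, which we take to have depth exactly $q$. Each leaf specifies a tuple, of some type $\tau$, and answers $a$. Tuples of one type form a single orbit, so $g\circ\pi$ reaches this leaf with probability $P_g(\tau,a)$. Hence
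$$p(g)=\sum_{\tau,a}c(\tau,a)P_g(\tau,a),\qquad c(\tau,a)\in[0,1].$$
There are at most $2^q(n+1)^{|\Sigma|^q}$ terms. Rounding each coefficient to $O(\log n)$ bits gives $\tilde p$ with $|\tilde p-p|\le1/10$ everywhere.

Let $S=\{g:\tilde p(g)\ge1/2\}$. By invariance, $S$ contains $\mathcal P_n$, and every member of $S$ is within $\epsilon$ of $\mathcal P_n$. Given the rounded coefficients, membership in $S$ is decidable in time $2^{O(n)}$. The cover splits $S$ into at most $\Lambda$ cells of diameter at most $4\epsilon$.

*Step 2: a canonical prior.* Let $t=5+\lceil\epsilon^{-1}\ln(\Lambda/\epsilon)\rceil$ and $D=(2N)^{t+1}$. Define $v_g\in\{0,1\}^D$ with one coordinate for each sequence of $t+1$ labelled examples, equal to $1$ when $g$ agrees with all of them. Then
$$\langle v_g,v_{g'}\rangle=N^{t+1}\bigl(1-\mathrm{dist}(g,g')\bigr)^{t+1}.$$
Let $v^*$ be the unique point of least Euclidean norm in the convex hull of $\{v_g:g\in S\}$. Write $v^*=\mathbb E_{g\sim\mu}v_g$ for a distribution $\mu$ on $S$. Every $v$ in the hull satisfies
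$$\langle v,v^*\rangle\ge\|v^*\|^2,\qquad\text{and so}\qquad\|v-v^*\|^2\le\|v\|^2-\|v^*\|^2.\tag{2}$$

Fix $f\in\mathcal P_n$ and put $Z=\mathbb E_{g\sim\mu}(1-\mathrm{dist}(f,g))^t$. Two independent draws from $\mu$ share a cell with probability at least $1/\Lambda$. By (2) and $1-4\epsilon\ge e^{-5\epsilon}$,
$$Z\ge\frac{\langle v_f,v^*\rangle}{N^{t+1}}\ge\frac{\|v^*\|^2}{N^{t+1}}\ge\frac{(1-4\epsilon)^{t+1}}{\Lambda}\ge e^{-6\epsilon t}\ge2^{-t}.$$
Splitting according to whether $\mathrm{dist}(f,g)\le7\epsilon$, and using $e^{-\epsilon t}\le\epsilon$, gives
$$\mathbb E_{g\sim\mu}\bigl[\mathrm{dist}(f,g)(1-\mathrm{dist}(f,g))^t\bigr]\le7\epsilon Z+e^{-7\epsilon t}\le8\epsilon Z.\tag{3}$$

*Step 3: a training sample for $f$.* For a sequence $\sigma$ of $t$ labelled examples, define
$$m(\sigma)=\Pr_{g\sim\mu}[g\text{ agrees with }\sigma],\qquad e(\sigma)=\mathbb E_{g\sim\mu}\bigl[\mathbf 1\{g\text{ agrees with }\sigma\}\,\mathrm{dist}(f,g)\bigr].$$
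If $\sigma$ consists of uniform points labelled by $f$, then (3) gives $\mathbb E[9\epsilon\,m(\sigma)-e(\sigma)]\ge\epsilon Z$. Some $\sigma$ therefore satisfies
$$m(\sigma)\ge2^{-t}/9,\qquad e(\sigma)\le9\epsilon\,m(\sigma).$$
For a threshold $\phi$, define
$$d_{\sigma,\phi}(w)=\mathbf 1\{v^*(\sigma,(w,1))>\phi\}.$$
Suppose $m(\sigma)/3\le\phi\le2m(\sigma)/3$. Whenever $d_{\sigma,\phi}(w)\ne f(w)$, the functions that agree with $\sigma$ and differ from $f$ at $w$ have $\mu$-mass at least $m(\sigma)/3$. Averaging over $w$ gives
$$\mathrm{dist}(d_{\sigma,\phi},f)\le3e(\sigma)/m(\sigma)\le27\epsilon.\tag{4}$$
The interval of suitable thresholds has length at least $\Delta=2^{-t}/27$.

*Step 4: computing the predictors on every accepting path.* We use a shifted grid, as in Saks and Zhou (1999). Put $\gamma=\Delta/(2(D+1))$ and consider the $D+1$ grids $2j\gamma+\Delta\mathbb Z$, for $0\le j\le D$. Each coordinate of $v^*$ is at distance less than $\gamma$ from at most one of them. Hence some grid $G$ is at distance at least $\gamma$ from every coordinate of $v^*$.

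The advice specifies $G$ and a rational number $\nu$ with
$$\|v^*\|^2+\gamma^2/4\le\nu\le\|v^*\|^2+\gamma^2/2.$$
Both take $\mathrm{poly}(n)$ bits. The machine guesses $\lceil4D/\gamma^2\rceil$ functions and verifies that they belong to $S$. It computes the average $v$ of their vectors, and requires $\|v\|^2\le\nu$.

Independent draws from $\mu$ give $\mathbb E\|v\|^2\le\|v^*\|^2+\gamma^2/4$, so a successful guess exists. By (2), every successful guess has $\|v-v^*\|<\gamma$. Thus $v$ and $v^*$ give the same comparisons with every point of $G$. The machine obtains the exact table of $d_{\sigma,\phi}$ for every $\sigma$ and every $\phi\in G\cap[0,1]$.

*Step 5: discarding poor predictors.* Call such a pair $(\sigma,\phi)$ valid if $d_{\sigma,\phi}$ is within $27\epsilon$ of a member of $S$. That member is a witness of validity. The advice includes $\lfloor27\epsilon N\rfloor$ and the number of valid pairs. The machine guesses that many distinct pairs with witnesses, and prints their tables in lexicographic order of the pairs.

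The output is the same on all accepting paths, and the time is $2^{\mathrm{poly}(n)}$. Each printed table is within $28\epsilon$ of $\mathcal P_n$. By (4), each member of $\mathcal P_n$ is within $27\epsilon$ of a printed table. ∎

Theorem 1 assumes nothing about the running time of the tester or the complexity of the class. The computational bound follows from invariance, the query bound and the size of the cover. The next two sections show that this bound can be attained.

## 5 Verification across Noisy Copies of an Input

A tester that does not know the order of the features cannot write a chosen question into chosen coordinates. It can, however, perturb all coordinates independently. We show that this is enough to verify NEXP.

**Definition 4.** In an *$(L,p)$-noisy game*, the first prover receives a uniform $z\in\{0,1\}^L$. The second receives $z'\ge z$, obtained by changing each zero of $z$ to one independently with probability $p$. A predicate of $z$, $z'$ and the two answers decides acceptance. The *value* is the largest acceptance probability of two non-communicating provers.

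**Theorem 2.** *Let $M\in\mathrm{NEXP}$. For each input length $\kappa$ there are polynomially bounded integers $\ell\ge100\kappa$ and $R$, and a polynomial-size circuit $V$, with the following properties for every $\xi\in\{0,1\}^\kappa$.*

1. *If $\xi\in M$, some function $A$ satisfies $V(\xi,z,z',A(z),A(z'))=1$ for all $z\le z'$ in $\{0,1\}^{R\ell}$.*
2. *If $\xi\notin M$, the $(R\ell,1/\ell)$-noisy game with predicate $V(\xi,\cdot)$ has value at most $2^{-\kappa}/16$.*

*Proof. Step 1: uniform queries.* Take the verifier of (F4), with $t_0$ queries to a proof indexed by $\{0,1\}^m$. Choose a prime $2m+2<P=O(m)$, and replace the proof by its multilinear extension $\Pi:\mathbb F_P^m\to\mathbb F_P$.

The new verifier tests (1) on $O(m^2)$ random pairs. It then runs the old verifier. It answers a query $a$ by solving (1) for $\Pi(a)$ with a fresh uniform $h$, and reads every nonzero value as $1$. Completeness remains perfect.

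Suppose $\xi\notin M$. If $\Pi$ is farther than $1/(10t_0(m+1))$ from all polynomials of degree at most $m$, the tests reject with probability at least $1/2$, by (F5). Otherwise, with probability at least $9/10$, all simulated answers come from one fixed polynomial. In both cases the verifier rejects with probability at least $2/5$.

This verifier makes $t=\mathrm{poly}(\kappa)$ queries $Q_1,\dots,Q_t$, each uniformly distributed on $\mathbb F_P^m$. Identify its equally likely random choices with $\{0,\dots,\Omega-1\}$, using mixed-radix notation. By adding unused coins, assume $\Omega\ge2^{100\kappa}$.

*Step 2: routing on the hypercube.* Put
$$d=\lceil\log_2P^m\rceil,\qquad\ell=d+\lceil\log_2(\Omega/P^m)\rceil.$$
Write proof addresses as distinct $d$-bit strings. Call $z\in\{0,1\}^\ell$ *active* if its integer value is less than $\Omega$. At least a quarter of the vertices are active.

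For each $j$, every address equals $Q_j(z)$ for exactly $\Omega/P^m\le2^{\ell-d}$ active vertices. Hence some permutation of the cube sends each active $z$ to a vertex with prefix $Q_j(z)$. Decompose this permutation into layers by (F6).

An *assignment* gives each vertex a value $\Phi(z)\in\mathbb F_P$ and packets $C_{j,i}(z)$, for $j\in[t]$ and $0\le i\le2\ell-1$. A packet is either empty or an address together with a field element. The vertex conditions are:

- If $z$ is active, each $C_{j,0}(z)$ has address $Q_j(z)$, and the $t$ values make the verifier accept with random choice $z$.
- Each $C_{j,2\ell-1}(z)$ is empty or equals $(z_{[d]},\Phi(z))$.

The conditions on an edge are:

- If its direction exceeds $d$, its endpoints have the same value of $\Phi$.
- For every $j$ and every layer $i$ with its direction, its two packets at time $i$ are its two packets at time $i-1$, either in place or exchanged.

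If $\xi\in M$, take a correct proof and let $\Phi(z)$ be its value at address $z_{[d]}$, or zero if there is no such address. Start empty packets at inactive vertices, and move all packets along the layers. Every condition then holds.

Now suppose $\xi\notin M$, and fix any assignment. Let $B$ be the set of vertices that violate a vertex condition or lie on a violated edge, and put $b=|B|/2^\ell$.

Join two independent uniform suffixes, under a common uniform prefix, by changing their bits in order. Each step begins at a uniform vertex, and can change $\Phi$ only if that vertex lies in $B$. Fixing the best second suffix gives a function $\Pi^*$ of the prefix with
$$\Pr_z[\Phi(z)\ne\Pi^*(z_{[d]})]\le\ell b.$$

For each $j$ and layer $i$, define a permutation as follows. Exchange the endpoints of an edge in that direction if its two packets were distinct and were exchanged, and otherwise fix them. Under these permutations, every position on the trajectory of a uniform $z$ is uniform. Therefore, except with probability
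$$t\cdot2\ell b+t\cdot\ell b=3t\ell b,$$
all $t$ trajectories avoid $B$ and end at vertices where $\Phi$ agrees with $\Pi^*$.

For such an active $z$, each packet travels unchanged, so its value is $\Pi^*(Q_j(z))$. The verifier thus accepts $\Pi^*$ with random choice $z$. But at least a fraction $\frac14\cdot\frac25$ of all vertices are active and reject $\Pi^*$. We conclude that
$$b\ge\frac1{30t\ell}.\tag{5}$$

*Step 3: the game.* Consider the $(\ell,1/\ell)$-noisy game in which each prover returns the data assigned to its vertex. If $z=z'$, we require equal answers that satisfy the vertex conditions. If $z$ and $z'$ are adjacent, we require the edge conditions. Otherwise we accept.

Each pair $(z,z)$, and each upward edge, has probability at least $2^{-\ell}/(4\ell)$. So if two deterministic provers lose with probability $\gamma$, at most $4\ell\gamma2^\ell$ such pairs are rejected.

Take the first prover's answers as the assignment. A violated vertex $z$ makes $(z,z)$ rejected. A violated upward edge $(z,z')$ makes either $(z,z')$ or $(z',z')$ rejected. Each rejected pair therefore accounts for at most $\ell+1$ vertices of $B$, and (5) gives
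$$\gamma\ge\frac1{120\,t\,\ell^2(\ell+1)}.$$

Answers have polynomial length, so by (F7) a polynomial number $R$ of repetitions reduces the value to $2^{-\kappa}/16$. The questions of the repeated game are exactly those of an $(R\ell,1/\ell)$-noisy game. For $\xi\in M$, applying the correct assignment to each block proves the first property. ∎

The question distribution in Theorem 2 is a product of identical distributions over coordinates. If a tester perturbs a long random string in this way, any hidden set of $R\ell$ coordinates receives a correctly distributed pair of questions.

## 6 Testing without Learning the Permutation

We now store the provers' answers inside the tested function. We also store enough information to certify that the questions are read from distinct input coordinates.

**Definition 5.** Let $\Sigma_4=\{0,1\}^2$. We write a point of $\Sigma_4^n$ as a pair $(x,y)$ of $n$-bit strings, on which permutations act simultaneously. The *padding* of $h:\{0,1\}^k\to\{0,1\}$ is
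$$\mathrm{pad}_nh(x,y)=h(x_{[k]}).$$

The first ingredient is a robust form of MacWilliams' theorem on weight-preserving maps.

**Lemma 1.** *If $W:\mathbb F_2^n\to\mathbb F_2^n$ is linear and $|Wx|=|x|$ for more than $15/16$ of all $x$, then $W$ permutes the coordinates.*

*Proof.* By Lucas' theorem, the elementary symmetric polynomials $e_1,e_2,e_4$ over $\mathbb F_2$ give the three lowest bits of the weight. A nonzero multilinear polynomial of degree at most four is nonzero on at least $1/16$ of the cube. Hence $e_j(Wx)=e_j(x)$ identically for $j=1,2,4$, and $W$ preserves weights modulo $8$.

The identity $|x+y|=|x|+|y|-2|x\wedge y|$ now gives $|Wx\wedge Wy|\equiv|x\wedge y|\pmod4$. Applying the same identity inside the support of a third vector gives
$$|Wx\wedge Wy\wedge Wz|\equiv|x\wedge y\wedge z|\pmod 2.$$
In particular $W$ preserves the inner product, so it is invertible. Also
$$\langle Wx\wedge Wy,Wz\rangle=\langle x\wedge y,z\rangle=\langle W(x\wedge y),Wz\rangle$$
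for all $z$, so $W(x\wedge y)=Wx\wedge Wy$. The images of the $n$ unit vectors are therefore nonzero and have disjoint supports. They must be distinct unit vectors. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every printable sequence $\mathcal D_k=(d_\theta)$ of functions on $\{0,1\}^k$, there is an integer $c$ such that, for all large $k$ and $n=k^c$, there are functions $f_\theta:\Sigma_4^n\to\{0,1\}$ satisfying:*

1. *$\mathrm{dist}(f_\theta,\mathrm{pad}_nd_\theta)\le e^{-n/13}$ for every $\theta$.*
2. *For every $\epsilon\in[2^{-k},1]$, the class $\mathcal P=[\{f_\theta\}]$ has a one-sided non-adaptive $\epsilon$-tester with at most $C/\epsilon$ queries.*

*Proof. Step 1: the stored data.* Let $M$ contain $(\zeta,\theta,u,b)$ when the printing machine, given advice $\zeta$, has an accepting path whose output satisfies $d_\theta(u)=b$. This language is in NEXP. Apply Theorem 2, and fix $\zeta$ to the correct advice.

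Put $K=k+R\ell$ and $p=1/\ell\le1/(100k)$. Write $x_{[K]}=(u,z)$, with $u$ of length $k$. Let $a_\theta(x)$ be the answer to $z$ of a winning strategy for the input $(\zeta,\theta,u,d_\theta(u))$. Define two predicates:

- $\psi_j(w,v)$ holds when $|w|=j$ and $v=w_{[K]}$.
- $\chi(\theta,(u,z),(u',z'),a,a',b)$ holds when $u\ne u'$ or $V((\zeta,\theta,u,b),z,z',a,a')=1$.

Let $T_1(x)$ be the concatenation of the four words
$$I(x)=\mathrm{Enc}(\theta),\quad E(x)=\mathrm{Enc}(x),\quad F(x)=\mathrm{Enc}(x_{[K]}),\quad A(x)=\mathrm{Enc}(a_\theta(x))$$
and a proof for the check of $\psi_{|x|}(x,x_{[K]})$. For $x\le x'$, let $T_2(x,x')$ be a proof for the check of
$$\chi\bigl(\theta,x_{[K]},x'_{[K]},a_\theta(x),a_\theta(x'),d_\theta(x_{[k]})\bigr).$$
This statement is true by the first part of Theorem 2.

Put $r=\lfloor n/10\rfloor$. The predicate $\chi$ has size $\mathrm{poly}(k)$, and $\psi_j$ has size $O(n)$. For a sufficiently large $c\ge2$, the string $T_2$ has at most $r$ bits, and $T_1$ has at most $n\cdot\mathrm{polylog}(n)\le r^2$ bits. Extend them with zeros to these lengths, and number their bits from zero.

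*Step 2: the functions.* For a point $(x,y)$, put $\alpha=|y\wedge\neg x|$ and $\beta=|y\wedge x|$. Define
$$f_\theta(x,y)=\begin{cases}\text{bit }\alpha r+\beta-r\text{ of }T_1(x),&\alpha<r,\ \ r\le\beta<2r,\\ \text{bit }\alpha\text{ of }T_2(x\wedge\neg y,\ x),&\alpha<r,\ \ \beta<r,\\ d_\theta(x_{[k]}),&\text{otherwise.}\end{cases}$$
The first two cases require $|y|<3n/10$. Hoeffding's inequality gives the first claim.

Call $x$ *balanced* if $n/3\le|x|\le2n/3$. A tester can read any bit of $T_1(x)$, for balanced $x$, with one query: it chooses $y$ with the required counts. It can also read bit $\alpha$ of $T_2(x,x')$ when $x'$ is balanced and $|x'|-|x|<r$. For this it queries $(x',y)$, where $y$ marks the coordinates on which $x$ and $x'$ differ, together with $\alpha$ zeros of $x'$.

We fix a deterministic rule for these choices. The counts $\alpha$ and $\beta$ are invariant under permutations. So on $f_\theta\circ\pi$ these queries return the bits of $T_1(\pi x)$ and $T_2(\pi x,\pi x')$. On an arbitrary $g$ they define arbitrary tables, for which we keep the same names. Entries that cannot be read are set to zero.

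*Step 3: the tester.* Fix a balanced string $x_0$. There are two kinds of round.

*First kind.* Choose uniform strings $x_1,x_2$. Check $\psi_{|x_1|}$ on the words $E(x_1),F(x_1)$, using the proof in $T_1(x_1)$. Also verify that $E(x_1)+E(x_2)$ and $E(x_1+x_2)$ agree at a uniform position.

*Second kind.* Choose uniform strings $x,y,s$, and query $b=g(x,y)$. Obtain $x'$ from $x$ by changing each zero to one with probability $p$. Using the proof $T_2(x,x')$, check $\chi$ on the words
$$I(x_0),\quad F(s)+F(s+x),\quad F(s)+F(s+x'),\quad A(x),\quad A(x'),\quad\mathrm{Enc}(b).\tag{6}$$

A round is skipped if it would read $T_1$ at an unbalanced string. A round of the second kind is also skipped if $|x'|-|x|\ge r$ or $|y|<3r$. Skipping has probability $e^{-\Omega(n)}$.

The tester runs $O(1)$ rounds of the first kind and $O(1/\epsilon)$ of the second, and accepts if none rejects. Each round makes an absolute constant number of queries, whose positions do not depend on the answers. On $f_\theta\circ\pi$, linearity of $\mathrm{Enc}$ shows that every check receives correct encodings and its correct proof. The tester is therefore one-sided.

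*Step 4: the first kind of round certifies a permutation.* We analyse rounds as though they were never skipped, which changes their rejection probabilities by $e^{-\Omega(n)}$. Let $\tau>0$ be a small absolute constant. If a round of the first kind rejects with probability more than $\tau$, then $O(1)$ rounds suffice. Assume that it does not.

Let $U(x)$ be the message whose encoding is nearest to $E(x)$. Call $x$ *good* if $|U(x)|=|x|$ and the words $E(x),F(x)$ are $\delta/10$-close to the encodings of $U(x),U(x)_{[K]}$. The check rejects any other $x$ with probability at least $1/2$. So at most a fraction $2\tau$ of strings are not good.

Suppose $x_1$, $x_2$ and $x_1+x_2$ are good, but $U(x_1)+U(x_2)\ne U(x_1+x_2)$. The comparison at a random position then fails with probability at least $7\delta/10$. Hence
$$\Pr[U(x_1)+U(x_2)\ne U(x_1+x_2)]\le6\tau+\frac{10\tau}{7\delta}.$$
By (F3), there is a linear map $W$ such that all but an $O(\tau)$ fraction of strings are good and satisfy $U(x)=Wx$. Choose $\tau$ so that this fraction is at most $1/20$. Lemma 1 shows that $Wx=\pi x$ for a permutation $\pi$. Consequently
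$$\Pr_x\bigl[F(x)\text{ is }\delta/10\text{-close to }\mathrm{Enc}((\pi x)_{[K]})\bigr]\ge19/20.\tag{7}$$

*Step 5: the second kind of round certifies the concept.* Let $\theta$ and $a(x)$ be the nearest-codeword decodings of $I(x_0)$ and $A(x)$. Write $(\pi x)_{[K]}=(u,z)$ and $(\pi x')_{[K]}=(u',z')$. Let $\mathcal B$ be the event that
$$\chi(\theta,(u,z),(u',z'),a(x),a(x'),b)\text{ is false}.$$

Fix $x,x',y$ for which $\mathcal B$ occurs. By (7), with probability at least $17/20$ over $s$, the second and third words of (6) are $\delta/5$-close to the encodings of $(u,z)$ and $(u',z')$. By the distance of the code, the only tuple whose encodings could all be $\delta/10$-close to (6) is then the false tuple above. Thus the round rejects with probability at least $\Pr[\mathcal B]/4$.

Now suppose $\mathrm{dist}(g,\mathcal P)\ge\epsilon$. Then
$$\Pr[b\ne d_\theta(u)]\ge\epsilon-e^{-n/13}\ge3\epsilon/4.$$
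For every fixed $(x,y)$, we have $u'=u$ with probability at least $1-kp\ge1/2$. Therefore
$$\Pr[b\ne d_\theta(u),\ u'=u]\ge3\epsilon/8.\tag{8}$$

Condition on $u$, on the event $u'=u$, and on all coordinates of $\pi x$ and $\pi x'$ after position $K$. The pair $(z,z')$ still has the distribution of the noisy game. Moreover $a(x)$ is now a function of $z$ alone, and $a(x')$ is a function of $z'$ alone. The input $(\zeta,\theta,u,1-d_\theta(u))$ is not in $M$. By Theorem 2, $V$ accepts it with these answers with probability at most $2^{-k}/16\le\epsilon/16$.

Together with (8), this gives $\Pr[\mathcal B]\ge\epsilon/4$. Allowing for skipping, a round of the second kind rejects with probability at least $\epsilon/16-e^{-\Omega(n)}\ge\epsilon/32$. So $O(1/\epsilon)$ rounds reject with probability at least $2/3$. ∎

The tester recovers neither the permutation nor the index of the concept. Its query bound is the same for all printable classes. These include the class of all circuits of a given polynomial size, and the orbit of any function computable in exponential time.

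## 7 Characterising Testable Classes

We can now combine the two directions.

**Definition 6.** Let $\mathcal C_k$ be nonempty invariant classes of functions on $\{0,1\}^k$.

- The sequence is *learnable* if, for each $\epsilon>0$, it has $\epsilon$-covers of size $2^{\mathrm{poly}(k)}$.
- It is *testable up to padding* if, for each $\epsilon>0$, there are integers $q,c$ such that the following holds for all large $k$ and $n=k^c$. Some invariant class $\mathcal P$ on $\Sigma_4^n$ with $d_H(\mathcal P,[\mathrm{pad}_n\mathcal C_k])\le\epsilon$ has a $q$-query $\epsilon$-tester.

The first condition is equivalent to learnability from polynomially many uniform examples, at each fixed accuracy (Benedek and Itai, 1991).

**Theorem 4.** *For a learnable sequence $\mathcal C_k$, the following are equivalent.*

1. *It is testable up to padding.*
2. *For every $\epsilon>0$, there are classes $\mathcal D_k$, indexed by strings of polynomial length and with evaluation problem in NEXP/poly, such that $d_H(\mathcal D_k,\mathcal C_k)\le\epsilon$ for all large $k$.*
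3. *It is testable up to padding by one-sided non-adaptive testers with $q=O(1/\epsilon)$, where the implied constant is absolute.*

*Proof.* The third statement implies the first. To derive the third from the second, take an approximation within $\epsilon/2$ and apply Theorem 3.

Assume the first statement, and fix $\epsilon$. The class $[\mathrm{pad}_n\mathcal C_k]$ has an $\epsilon$-cover of size $n!\,2^{\mathrm{poly}(k)}$. So $\mathcal P$ has a $2\epsilon$-cover of size $2^{\mathrm{poly}(n)}$. Theorem 1, applied with $2\epsilon$, gives a printable list $\mathcal E$ with
$$d_H(\mathcal E,[\mathrm{pad}_n\mathcal C_k])\le\eta:=57\epsilon.$$

It remains to remove the padding. For each $g\in\mathcal E$, compute a function $h_g$ on $\{0,1\}^k$ whose padding is nearest to $g$, by taking majorities. Let $\mathcal D_k$ list those $h_g$ with $\mathrm{dist}(g,\mathrm{pad}_nh_g)\le\eta$. This list is printable. Each $h\in\mathcal C_k$ has some $g\in\mathcal E$ within $\eta$ of its padding. The corresponding $h_g$ is listed, and is within $2\eta$ of $h$.

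Conversely, let $h_g$ be listed and put $F=\mathrm{pad}_nh_g$. Then $F$ is within $2\eta$ of some $H\in[\mathrm{pad}_n\mathcal C_k]$. Let $J$ be the $k$ coordinates from which $H$ reads its arguments. Fixing the coordinates outside $J$ at their best values turns $F$ into a function $F'$ of the coordinates in $J\cap[k]$, with $\mathrm{dist}(F',H)\le2\eta$.

Let $\rho$ exchange $J\setminus[k]$ with $[k]\setminus J$ and fix all other coordinates. Since $F'\circ\rho=F'$,
$$\mathrm{dist}(F,H\circ\rho)\le\mathrm{dist}(F,H)+\mathrm{dist}(H,F')+\mathrm{dist}(F',H\circ\rho)\le6\eta.$$
As $\mathcal C_k$ is invariant, $H\circ\rho$ is the padding of a member of $\mathcal C_k$. Hence $d_H(\mathcal D_k,\mathcal C_k)\le342\epsilon$. Since $\epsilon$ was arbitrary, the second statement follows. ∎

Theorem 4 also shows that, in this setting, adaptivity, two-sided error and an arbitrary dependence of $q$ on $\epsilon$ give no additional testable classes. A single orbit has at most $k!$ members, so the theorem applies to every instance of isomorphism testing.

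**Corollary 1.** *The orbits of functions $h_k:\{0,1\}^k\to\{0,1\}$ are testable up to padding if and only if, for every $\epsilon>0$, some language in NEXP/poly is within $\epsilon$ of $h_k$ for all large $k$. A uniformly random sequence $h_k$ fails this condition with probability one.*

The proof is in Appendix A. Our last statement mentions neither padding nor modification. Call a sequence $f_n:\Sigma_4^n\to\{0,1\}$, defined for infinitely many $n$, *isomorphism-testable* if for each $\epsilon$ its orbits have $\epsilon$-testers with a number of queries independent of $n$.

**Corollary 2.** *$\mathrm{NEXP}\subseteq\mathrm{P/poly}$ if and only if every isomorphism-testable sequence is, for each $\epsilon>0$, within $\epsilon$ of a sequence with polynomial-size circuits.*

The proof is in Appendix B. Partially symmetric functions have polynomial-size circuits, as do halfspaces and polynomials of bounded degree. So unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, closeness to families of this kind cannot describe isomorphism testability over four-valued features.

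## 8 Discussion and Conclusion

We characterised constant-query testability for learnable classes that are invariant under feature permutations, up to small error and padding. The criterion is approximate evaluation in NEXP/poly. Necessity comes from a minimum-norm prior, which turns an arbitrary tester into a single-valued description of the class. Sufficiency comes from a two-prover game that can be played on hidden coordinates.

The sufficiency result depends on modifying the concepts. Without modification, the parity of $k\le n/2$ variables needs $\Omega(k)$ queries (Blais et al., 2012). Our testers rely on a very small set of inputs, so they do not tolerate adversarial corruption of that set. We have not characterised the classes whose distance from a given function can be estimated.

Two further cases remain. Theorem 1 holds for two- and three-valued features, but our matching construction uses four values to record a pair of questions together with a proof address. We also used the covering bound to select the prior, so our argument does not cover classes with superpolynomial sample complexity.

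## References

Aaronson, S., Impagliazzo, R. and Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.

Alon, N., Blais, E., Chakraborty, S., García-Soriano, D. and Matsliah, A. (2013). Nearly tight bounds for testing function isomorphism. *SIAM Journal on Computing*.

Alon, N., Fischer, E., Newman, I. and Shapira, A. (2009). A combinatorial characterization of the testable graph properties: it's all about regularity. *SIAM Journal on Computing*.

Arora, S. and Barak, B. (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.

Babai, L., Fortnow, L. and Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*.

Ben-David, S. and Borbely, R. S. (2008). A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*.

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M. and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*.

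Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing*.

Benedek, G. M. and Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Blais, E., Brody, J. and Matulef, K. (2012). Property testing lower bounds via communication complexity. *Computational Complexity*.

Blais, E. and O'Donnell, R. (2010). Lower bounds for testing function isomorphism. *CCC*.

Blais, E., Weinstein, A. and Yoshida, Y. (2015). Partially symmetric functions are efficiently isomorphism testable. *SIAM Journal on Computing*. arXiv:1112.5741.

Blais, E. and Yoshida, Y. (2019). A characterization of constant-sample testable properties. *Random Structures & Algorithms*.

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*.

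Chakraborty, S., Fischer, E., García-Soriano, D. and Matsliah, A. (2012). Junto-symmetric functions, hypergraph isomorphism and crunching. *CCC*.

Diakonikolas, I., Lee, H., Matulef, K., Onak, K., Rubinfeld, R., Servedio, R. and Wan, A. (2007). Testing for concise representations. *FOCS*.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*.

Dinur, I., Goldreich, O. and Gur, T. (2019). Every set in P is strongly testable under a suitable encoding. *ITCS*.

Dinur, I. and Meir, O. (2011). Derandomized parallel repetition via structured PCPs. *Computational Complexity*.

Fischer, E. and Fortnow, L. (2006). Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*.

Fischer, E., Kindler, G., Ron, D., Safra, S. and Samorodnitsky, A. (2004). Testing juntas. *Journal of Computer and System Sciences*.

Goldreich, O., Goldwasser, S. and Ron, D. (1998). Property testing and its connection to learning and approximation. *Journal of the ACM*.

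Goldreich, O. and Wigderson, A. (2021). Robustly self-ordered graphs: constructions and applications to property testing. *CCC*.

Holenstein, T. (2009). Parallel repetition: simplification and the no-signaling case. *Theory of Computing*.

Lovász, L. and Vesztergombi, K. (2013). Non-deterministic graph property testing. *Combinatorics, Probability and Computing*.

Polishchuk, A. and Spielman, D. (1994). Nearly-linear size holographic proofs. *STOC*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*.

Rubinfeld, R. and Sudan, M. (1996). Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*.

Saks, M. and Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*.

Spielman, D. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*.

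Sudan, M., Trevisan, L. and Vadhan, S. (2001). Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*.

Yoshida, Y. (2014). A characterization of locally testable affine-invariant properties via decomposition theorems. *STOC*.

## Appendix A

*Proof of Corollary 1.* Suppose the orbits are testable up to padding. Theorem 4 gives a printable list with an entry within $\epsilon$ of $h_k$. Adding the index of that entry to the advice gives the required language.

Conversely, the truth tables of a language in NEXP/poly are printable, and so are the lists of all their relabellings. If the language is within $\epsilon$ of $h_k$, these lists are within $\epsilon$ of the orbit of $h_k$. Theorem 4 then applies.

For the last claim, fix a machine and polynomial bounds. Over all advice strings, the machine defines at most $2^{\mathrm{poly}(k)}$ functions on $\{0,1\}^k$. By Hoeffding's inequality, a random $h_k$ is within $1/4$ of one of them with probability at most $2^{\mathrm{poly}(k)}\exp(-2^k/8)$. These probabilities are summable, and there are countably many machines and bounds. The Borel–Cantelli lemma completes the proof. ∎

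## Appendix B

*Proof of Corollary 2.* Suppose $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, so that also $\mathrm{NEXP/poly}\subseteq\mathrm{P/poly}$. Apply Theorem 1 to the orbit of $f_n$, with $\Lambda=n!$ and accuracy $\epsilon/28$. Some entry of the resulting list is within $\epsilon$ of $f_n$. Fixing its index in a circuit for the evaluation problem gives a polynomial-size circuit.

For the converse, let $L\in\mathrm{NEXP}$. We use the following form of local decoding (Sudan et al., 2001). For some absolute $\eta>0$, messages of length $2^m$ can be encoded in time $2^{O(m)}$ as binary words of length $2^k$, with $m\le k=O(m)$. From any word within distance $\eta$ of the encoding, each message bit can be recovered in randomised time $\mathrm{poly}(m)$, with success probability at least $2/3$.

Encode the truth tables of $L$ in this way, obtaining functions $h_k$. These are printable, so Theorem 3 gives an isomorphism-testable sequence $f_n$ within $e^{-n/13}$ of $\mathrm{pad}_nh_k$, where $n=k^c$.

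By assumption, $f_n$ is within $\eta/2$ of a polynomial-size circuit. Fixing the irrelevant bits at their best values gives a circuit of size $\mathrm{poly}(m)$ within $\eta$ of $h_k$, for all large $m$. Run the local decoder on this circuit, reduce its error below $2^{-m}$ by repetition, and fix its coins. The result is a polynomial-size circuit for $L$ on all inputs of length $m$. ∎
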